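# LEARNING FROM LUCKY CONTEXTS: OPTIMAL TRANSPORT AND A SQUARE-ROOT LAW FOR REGRET-BASED POST-TRAINING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Regret-minimization fine-tuning (RMFT) retains the lowest-regret rollouts of each hidden scenario and trains one policy on all of them. In a symmetric binary model with noisy observations, exact RMFT is known to reach the best admissible policy. We ask what it learns when the hidden scenario is a vector observed in Gaussian noise. Below an explicit elite fraction, the selected contexts converge to one Wasserstein proximal step of the entropy, started at the prior. The policy converges to the optimal transport map from that distribution back to the prior. We then determine the worst-case cost of deploying this map on unselected contexts. In dimension $d$ with unit noise, if the Bayes risk at a constant multiple of the noise level is at most $b$, the limiting regret is at most $12\sqrt{db}$. This order is attained throughout $C\log d\le b\le d$. The worst case is therefore the geometric mean of the Bayes risk and the risk of repeating the raw observation. In the matching examples, actions that form an exponentially small share of the fine-tuning data receive ninety percent of the deployed probability.

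## 1 INTRODUCTION

A language model can be post-trained as a decision maker by generating several rollouts in each scenario, scoring them by regret, and imitating the best ones (Park et al. (2025)). The evaluator knows the scenario, while the policy sees only a noisy context. Selection thus acts on contexts as well as actions, because a rollout may be retained for having received a helpful observation.

Anonymous (2026, Proposition 4.2) isolates this effect with two equally likely scenarios and a binary symmetric channel. There the biased contexts do no harm in the limit, and repeated population imitation converges to the best rule available at deployment. That work also suggests comparing context frequencies before and after selection. This leads to our question: *Which context distribution does RMFT create for itself, and how much regret does it incur by learning a rule for that distribution?*

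We answer it for an arbitrary finite prior on $\mathbb R^d$, Gaussian observations, and squared-error regret. We first identify the limit, which is Tweedie's denoising formula with the true context density replaced by a Wasserstein proximal step. We then bound the context shift by the Bayes risk, with no dependence on dimension. Our main result is a pair of matching bounds on deployed regret. They show that exact RMFT can end a factor of order $\sqrt{d/\log d}$ above the best admissible regret, even from a nearly optimal initialization.

### 1.1 Related Work

#### 1.1.1 Imitation of Selected Trajectories

Paster et al. (2022) and Brandfonbrener et al. (2022) explain how conditioning on outcomes can confuse luck with skill. For a fixed success criterion, Russo (2026) proves that exact success conditioning cannot lower the success probability. Convergence to an optimal policy is established by Štrupl et al. (2022) for reward-weighted regression and by Brun & Sun (2026) for success conditioning. These guarantees do not cover a separate normalization within each hidden scenario.

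Davis & Recht (2025) show that per-prompt rejection sampling ascends the average logarithm of the success probability. They note that this rescaling leaves the optimum unchanged for a sufficiently expressive policy. The same objective appears here, but hidden scenarios compete for the same contexts, and the optimum does change.

#### 1.1.2 Markets, Transport, and Denoising

The logarithmic objective is the program of Eisenberg & Gale (1959). When only zero-regret rollouts are retained, RMFT coincides with proportional response in a Fisher market, whose convergence is known (Zhang (2011); Birnbaum et al. (2011)). We adapt their relative-entropy argument to iterations that also retain rollouts with positive regret. The Wasserstein proximal step is due to Jordan et al. (1998), and Leclerc et al. (2020) study it for finitely supported measures through Laguerre cells. Section 3 connects these known objects to RMFT.

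Transport-based denoisers can match the prior under the *true* observation law while losing at most a factor of two in risk (Freirich et al. (2021); García Trillos & Sen (2024)). The RMFT map matches the prior under the *selected* observation law. To our knowledge its risk has not been studied, and the bounds of Section 4 are new.

## 2 HIDDEN SCENARIOS AND POPULATION SELECTION

### 2.1 A One-Round Environment with Noisy Contexts

Let $\mathcal S$ be a finite set of at least two scenarios, with prior weights $\rho_s>0$. Given $S=s$, each rollout receives a fresh context $X$ with positive density $f_s$ relative to a common $\sigma$-finite measure. An admissible policy $\pi(a\mid x)$ chooses from a finite set $\mathcal A\supseteq\mathcal S$. The regret $\Delta(s,a)\ge0$ vanishes exactly when $a=s$. The zero-regret accessibility of a policy and the deployed context density are

$$p_s(\pi)=\int f_s(x)\pi(s\mid x)\,dx,\qquad \bar f=\sum_s\rho_sf_s .$$

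In the *Gaussian model*, $\mathcal A\subset\mathbb R^d$ and

$$X=S+\sigma Z,\qquad Z\sim N(0,I_d),\qquad \Delta(s,a)=|a-s|^2. \tag{1}$$

Rescaling regret into $[0,1]$ would not affect selection. We write

$$B(\sigma)=\mathbb E\,\big|S-\mathbb E[S\mid S+\sigma Z]\big|^2$$

for the Bayes risk. It is nondecreasing in $\sigma$ and at most $\min\{d\sigma^2,\mathbb E|S|^2\}$. Posterior sampling is admissible and has regret $2B(\sigma)$, so the best admissible regret lies in $[B(\sigma),2B(\sigma)]$.

### 2.2 The population update

**Algorithm 1: Exact scenario-wise RMFT** (Park et al., 2025; Anonymous, 2026)

Input: a policy $\pi_0$ and an elite fraction $\alpha\in(0,1)$. For $j=0,1,\dots$:

1. In each scenario, keep the lowest-regret $\alpha$ fraction of the rollout law of $\pi_j$, randomizing ties independently, and renormalize.
2. Mix the resulting laws with weights $\rho_s$.
3. Let $\pi_{j+1}$ maximize the population likelihood over all admissible policies.

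Let $\omega_{j,s}(a)$ be the retention probability of action $a$ in scenario $s$, divided by $\alpha$. Maximum likelihood returns the selected conditional action law, so

$$\pi_{j+1}(a\mid x)=\pi_j(a\mid x)\,\frac{\sum_s\rho_sf_s(x)\,\omega_{j,s}(a)}{q_j(x)},\qquad \omega_{j,s}(s)=\frac1{\max\{p_s(\pi_j),\alpha\}}. \tag{2}$$

The normalizer $q_j$ is the density of the selected contexts. We denote the deployed expected regret of $\pi_j$ by $r_j$.

## 3 FROM REPEATED SELECTION TO A TRANSPORT MAP

This section identifies the limits of $q_j$ and $\pi_j$. All proofs appear in Appendices A–C.

### 3.1 Convergence below an accessibility threshold

The first result describes the candidate limit and gives a certificate for recognizing it.

**Lemma 3.1** (Calibrated weights). *Among achievable accessibility vectors, $\sum_s\rho_s\log p_s$ has a unique maximizer $p^*$. Set*

$$w_s=\rho_s/p_s^*,\qquad q^*(x)=\max_s w_sf_s(x),\qquad a^*(x)\in\arg\max_s w_sf_s(x). \tag{3}$$

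*Then $q^*$ is a probability density, $p_s^*\ge\rho_s$, and a policy attaining $p^*$ is almost everywhere supported on the maximizers in (3). Conversely, suppose that $\pi$ is supported on $\arg\max_s v_sf_s$ for positive weights $v_s$, and that $\rho_s\propto v_sp_s(\pi)$. Then $p(\pi)=p^*$ and $v\propto w$.*

The next theorem shows that RMFT finds this rule however small its initial accessibility is.

**Theorem 3.1** (Limit of exact RMFT). *Suppose that $\alpha<e^{-1}\min_sp_s^*$ and that $\pi_0(s\mid x)\ge\varepsilon_0>0$ for all $s\in\mathcal S$ and all $x$. Then*

$$p(\pi_j)\to p^*,\qquad \sum_{j\ge0}D_{\rm KL}(q^*\|q_j)\le\log(1/\varepsilon_0).$$

*If the maximizer in (3) is unique almost everywhere, as it is in the Gaussian model, then $\pi_j(a^*(X)\mid X)\to1$ in probability and*

$$r_j\to r_\infty:=\mathbb E\,\Delta(S,a^*(X)).$$

In particular, $\alpha<e^{-1}\min_s\rho_s$ always suffices.

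The threshold cannot be improved by more than a factor of $e$ in general. Take two scenarios, two actions, $f_1=f_2$, and $\rho_2<\alpha\le1/2$, so that $p^*=\rho$. From the uniform policy, (2) gives $p_2(\pi_j)=\rho_2(\rho_2/\alpha)^{j-1}$ for $j\ge1$, which tends to zero.

### 3.2 The selected contexts under Gaussian noise

Let $W_2$ denote the quadratic Wasserstein distance.

**Proposition 3.1** (Transport form of the limit). *In the Gaussian model, $q^*$ is the unique minimizer of*

$$\int q\log q+\frac{1}{2\sigma^2}W_2^2(q,\rho) \tag{4}$$

*over densities with finite second moment. The rule $a^*$ transports $q^*$ optimally to $\rho$, and almost everywhere*

$$a^*(x)=x+\sigma^2\nabla\log q^*(x). \tag{5}$$

For comparison, Tweedie's formula states that $\mathbb E[S\mid X=x]=x+\sigma^2\nabla\log\bar f(x)$ (Efron, 2011). RMFT applies the Bayes formula to the context distribution produced by its own selection.

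## 4 CONTEXT SHIFT AND DEPLOYED REGRET

We now work in the Gaussian model and measure the effect of applying $a^*$ to contexts drawn from $\bar f$.

### 4.1 A dimension-free bound on the shift

The following result limits how far selection can move the contexts.

**Theorem 4.1** (Selection-to-deployment shift). *For every dimension and every finite prior,*

$$D_{\rm KL}(\bar f\,\|\,q^*)\le B(\sigma)/\sigma^2. \tag{6}$$

Under $q^*$, the action $a^*(X)$ has law $\rho$. For every nonempty proper subset $\mathcal R\subset\mathcal S$, data processing therefore gives the deployed bound

$$\mathbb P(a^*(X)\in\mathcal R)\le\frac{B(\sigma)/\sigma^2+\log2}{\log(1/\rho(\mathcal R))}. \tag{7}$$

### 4.2 The square-root law

By (5), regret depends on the gradient of $\log q^*$, which relative entropy does not directly control. The next theorem supplies that control. It makes no assumption on the number, separation, diameter, or weights of the scenarios.

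**Theorem 4.2** (Upper bound on deployed regret). *For every finite prior and every $\eta>0$,*

$$r_\infty\le2(1+\eta)\left(\frac{B(\sigma)}\eta+\eta\,d\sigma^2\right)+4B\big((1+\eta)^2\sigma\big). \tag{8}$$

*In particular,*

$$r_\infty\le8\sqrt{d\sigma^2B(\sigma)}+4B(4\sigma). \tag{9}$$

Although dimension is absent from (6), it cannot be removed from (9).

**Theorem 4.3** (Capture by rare scenarios). *There are universal constants $c,C>0$ with the following property. Whenever $d\ge2$ and $C\log d\le b\le d$, there exist a finite prior on $\mathbb R^d$ and a set $\mathcal R$ of scenarios such that*

$$\mathbb E|S|^2\le b\sigma^2,\qquad \min_sp_s^*>e^{1-b},\qquad \rho(\mathcal R)\le e^{-cb},$$

*and*

$$\mathbb P(a^*(X)\in\mathcal R)\ge0.9,\qquad r_\infty\ge c\,\sigma^2\sqrt{db}.$$

Theorem 3.1 applies to these priors for every $\alpha\le e^{-b}$. Since $B(\sigma)\le B(4\sigma)\le\mathbb E|S|^2$, the last two theorems determine the worst case.

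**Corollary 4.1** (Square-root law). *For $d\ge2$ and $C\log d\le b\le d$,*

$$c\,\sigma^2\sqrt{db}\ \le\ \sup_{\rho:\ B(4\sigma)\le b\sigma^2}r_\infty\ \le\ 12\,\sigma^2\sqrt{db},$$

*where the supremum is over finite priors on $\mathbb R^d$.*

**How capture occurs.** For $\sigma=1$ and the uniform prior on $\{\pm\tau\}$, we have $q^*(x)\propto e^{-x^2/2+\tau|x|}$ and $\bar f(x)\propto e^{-x^2/2}\cosh(\tau x)$. Selection underrepresents the ambiguous contexts near zero. Over many coordinates, typical deployed contexts become exponentially rare in the selected data, and a rare family of distant scenarios can claim them. After finitely many iterations every retained rollout has zero regret. Actions in $\mathcal R$ then form a fraction $\rho(\mathcal R)$ of the training data, yet they dominate deployment in the limit. By (7), the exponent of this fraction has the largest possible order.

**Initialization.** For large $d$, take $b=C\log d$ and $\alpha=d^{-C}$. The limiting regret exceeds the best admissible regret by a factor of order at least $\sqrt{d/\log d}$. This remains true if $\pi_0$ is the best admissible policy mixed with any positive amount of uniform exploration.

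**Early stopping.** If $\pi_0$ is uniform and also $\alpha\le1/|\mathcal A|$, then (2) makes $\pi_1$ exactly posterior sampling. On the same instances, $r_1\le2b\sigma^2$ while $\lim_jr_j\ge c\sigma^2\sqrt{db}$. One iteration is within a factor of two of optimal, and further exact iterations lose an unbounded factor.

## 5 CONCLUSION

Under sufficiently strict selection, exact RMFT learns the optimal transport map from a Wasserstein proximal step of the prior back to the prior. Its context shift is bounded by the Bayes risk, while its worst-case deployed regret follows a square-root law in dimension. The optimality seen in the symmetric binary model therefore does not extend to vector-valued scenarios, even with unlimited data and an unrestricted policy class.

These results concern one round, exact population fitting, and elite fractions below the threshold of Theorem 3.1. They do not cover finite batches or neural training. The range $b<C\log d$ remains open, as does the need for the larger noise level in the last term of (9).

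## AI USE STATEMENT

An AI system developed the arguments and wrote this manuscript. The proofs have not been machine-checked, and no experiments were run.

## REFERENCES

Anonymous. Teach me no regret: Statistical analysis of accessibility and realizability in regret-based post-training. Submission to ICLR 2027, 2026.

Benjamin Birnbaum, Nikhil Devanur, and Lin Xiao. Distributed algorithms via gradient descent for Fisher markets. In *ACM Conference on Electronic Commerce*, 2011.

Sergey Bobkov and Friedrich Götze. Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. *Journal of Functional Analysis*, 163, 1999.

David Brandfonbrener, Alberto Bietti, Jacob Buckman, Romain Laroche, and Joan Bruna. When does return-conditioned supervised learning work for offline reinforcement learning? In *NeurIPS*, 2022.

Matthew Brun and Xu Andy Sun. On the convergence of success conditioning for policy optimization. *arXiv:2610.03642*, 2026.

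Damek Davis and Benjamin Recht. What is the objective of reasoning with reinforcement learning? *arXiv:2510.13651*, 2025.

Bernard Derrida. Random-energy model: An exactly solvable model of disordered systems. *Physical Review B*, 24, 1981.

Bradley Efron. Tweedie's formula and selection bias. *Journal of the American Statistical Association*, 106, 2011.

Edmund Eisenberg and David Gale. Consensus of subjective probabilities: The pari-mutuel method. *Annals of Mathematical Statistics*, 30, 1959.

Dror Freirich, Tomer Michaeli, and Ron Meir. A theory of the distortion-perception tradeoff in Wasserstein space. In *NeurIPS*, 2021.

Nicolás García Trillos and Bodhisattva Sen. A new perspective on denoising based on optimal transport. *Information and Inference*, 13, 2024.

Dongning Guo, Shlomo Shamai, and Sergio Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Transactions on Information Theory*, 51, 2005.

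Richard Jordan, David Kinderlehrer, and Felix Otto. The variational formulation of the Fokker–Planck equation. *SIAM Journal on Mathematical Analysis*, 29, 1998.

Hugo Leclerc, Quentin Mérigot, Filippo Santambrogio, and Federico Stra. Lagrangian discretization of crowd motion and linear diffusion. *arXiv:1905.08507*, 2020.

Chanwoo Park, Ziyang Chen, Asuman Ozdaglar, and Kaiqing Zhang. Post-training LLMs as better decision-making agents: A regret-minimization approach. *arXiv:2511.04393*, 2025.

Keiran Paster, Sheila McIlraith, and Jimmy Ba. You can't count on luck: Why decision transformers and RvS fail in stochastic environments. In *NeurIPS*, 2022.

Daniel Russo. Success conditioning as policy improvement: The optimization problem solved by imitating success. *arXiv:2601.18175*, 2026.

Miroslav Štrupl, Francesco Faccio, Dylan Ashley, Rupesh Srivastava, and Jürgen Schmidhuber. Reward-weighted regression converges to a global optimum. In *AAAI*, 2022.

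Michel Talagrand. Transportation cost for Gaussian and other product measures. *Geometric and Functional Analysis*, 6, 1996.

Li Zhang. Proportional response dynamics in the Fisher market. *Theoretical Computer Science*, 412, 2011.

## SUPPLEMENTARY MATERIAL

Appendix A identifies the limit, Appendix B proves the upper bounds, and Appendix C constructs the matching priors. Logarithms are natural. Appendices B and C take $\sigma=1$, since the general case follows by rescaling.

## A THE LIMIT OF POPULATION IMITATION

### A.1 Calibrated weights

*Proof of Lemma 3.1.* Policies form a convex, weak-star compact subset of $(L^\infty)^{\mathcal A}$, so the achievable vectors $p(\pi)$ form a compact convex set. This set contains a positive vector. Strict concavity gives a unique positive maximizer. A positive achievable vector $p$ is that maximizer if and only if

$$\sum_s\frac{\rho_s}{p_s}\,p_s(\pi')\le1\quad\text{for every policy }\pi'. \tag{10}$$

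For any positive weights $v$, we have $\max_{\pi'}\sum_sv_sp_s(\pi')=\int\max_sv_sf_s$. The maximum is attained exactly by policies supported almost everywhere on the pointwise maximizers.

Taking $v=w$ and using (10) gives $\int q^*=1$ and the support statement. Integrating $w_sf_s\le q^*$ gives $p_s^*\ge\rho_s$. In the converse, $\rho_s/p_s(\pi)\propto v_s$, so $\pi$ maximizes the left side of (10) for $p=p(\pi)$. Its value at $\pi$ is one, and hence $p(\pi)=p^*$. □

### A.2 Convergence

*Proof of Theorem 3.1.* Let $\pi^*$ attain $p^*$, and let $Q^*$ be the law of $(S,X)$ with density $q^*(x)\pi^*(s\mid x)$. By Lemma 3.1, its scenario marginal is $\rho$, and $\rho_Sf_S(X)=p_S^*q^*(X)$ holds $Q^*$-almost surely.

Keep only the term $s=a$ in (2). By induction, $\pi_j(s\mid x)>0$ and $q_j(x)>0$. Moreover, $Q^*$-almost surely,

$$\log\frac{\pi_{j+1}(S\mid X)}{\pi_j(S\mid X)}\ge\log\frac{q^*(X)}{q_j(X)}+\log\frac{p_S^*}{\max\{p_S(\pi_j),\alpha\}}. \tag{11}$$

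Define

$$\Lambda_j=-\mathbb E_{Q^*}\log\pi_j(S\mid X)\ge0,\qquad y_{j,s}=\frac{p_s(\pi_j)}{p_s^*},\qquad \theta=\frac{\alpha}{\min_sp_s^*}<\frac1e,$$

and let $\chi(y)=y-1-\log\max\{y,\theta\}$. By (10), $\sum_s\rho_s(y_{j,s}-1)\le0$. Taking expectations in (11) therefore gives

$$\Lambda_{j+1}+D_{\rm KL}(q^*\|q_j)+\sum_s\rho_s\chi(y_{j,s})\le\Lambda_j. \tag{12}$$

On $[0,\theta]$ we have $\chi\ge\log(1/(e\theta))>0$, and on $[\theta,\infty)$ we have $\chi(y)=y-1-\log y$. Thus $\chi$ is nonnegative and bounded away from zero outside every neighborhood of one. Summing (12) and using $\Lambda_0\le\log(1/\varepsilon_0)$ proves the first two claims.

Now suppose the maximizer is unique almost everywhere. Then $\gamma(x)=q^*(x)-\max_{s\ne a^*(x)}w_sf_s(x)$ is positive almost everywhere, and

$$\int\gamma(x)\,[1-\pi_j(a^*(x)\mid x)]\,dx\le1-\sum_sw_sp_s(\pi_j)\longrightarrow0 .$$

The finite measures $\gamma\,dx$ and $\bar f\,dx$ are equivalent, so $\pi_j(a^*(X)\mid X)\to1$ in deployed probability. Regret is bounded, and hence $r_j\to r_\infty$. In the Gaussian model, ties lie in finitely many hyperplanes. □

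### A.3 The transport representation

*Proof of Proposition 3.1.* For all $s$ and $x$,

$$\log q^*(x)+\frac{|x-s|^2}{2\sigma^2}\ge\log w_s-\frac d2\log(2\pi\sigma^2),$$

with equality when $s=a^*(x)$. Integrate over any coupling of $q$ and $\rho$. The objective (4) is then at least $D_{\rm KL}(q\|q^*)+c_0$, where $c_0=\sum_s\rho_s\log w_s-\frac d2\log(2\pi\sigma^2)$.

The cell $\{a^*=s\}$ has $q^*$-mass $w_sp_s^*=\rho_s$. Thus $a^*$ defines a coupling of $q^*$ and $\rho$, and this coupling attains $c_0$. This proves optimality of the coupling and uniqueness of the minimizer. Differentiating $\log q^*$ inside each cell gives (5). □

## B UPPER BOUNDS

We use two published results.

* **Gaussian transport inequality** (Talagrand, 1996). If $\gamma=N(s,I_d)$, then $W_2^2(\nu,\gamma)\le2D_{\rm KL}(\nu\|\gamma)$ for every law $\nu$.
* **I–MMSE identity** (Guo et al., 2005). For $J(t)=I(S;tS+Z)$ and $t>0$, we have $J'(t)=tB(1/t)$.

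Since $B$ is nondecreasing, the second result implies

$$J(1)-J(t)\le\tfrac12(1-t^2)\,B(1/t)\qquad(0<t\le1). \tag{13}$$

### B.1 Proof of the shift bound

The argument combines convexity with the transport inequality, in the manner of Bobkov & Götze (1999).

*Proof of Theorem 4.1.* Fix a scenario $s$ and a law $\mu$ on $\mathcal S$. The function $u=\log(q^*/f_s)$ is a maximum of affine functions, with subgradient $a^*(x)-s$ at $x$. Let $Y$ have density

$$\nu(x)=q^*(x)\,\mu_{a^*(x)}/\rho_{a^*(x)}.$$

Then $A=a^*(Y)$ has law $\mu$, and $D_{\rm KL}(\nu\|f_s)=\mathbb E\,u(Y)+D_{\rm KL}(\mu\|\rho)$. Couple $Y$ optimally with $U\sim f_s$. Convexity gives

$$u(U)\ge u(Y)+(A-s)\cdot(U-Y)\ge u(Y)-\tfrac12|A-s|^2-\tfrac12|U-Y|^2.$$

Take expectations and use $\frac12\mathbb E|U-Y|^2\le D_{\rm KL}(\nu\|f_s)$. The terms $\mathbb E\,u(Y)$ cancel, leaving

$$D_{\rm KL}(f_s\|q^*)\le D_{\rm KL}(\mu\|\rho)+\tfrac12\sum_a\mu_a|a-s|^2. \tag{14}$$

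Let $S'$ be a posterior sample given the deployed context $X$, and take $\mu$ to be the law of $S'$ given $S=s$. Averaging (14) over $s\sim\rho$ yields

$$I(S;X)+D_{\rm KL}(\bar f\|q^*)\le I(S;S')+\tfrac12\mathbb E|S'-S|^2\le I(S;X)+B(1).$$

The last step uses data processing and $\mathbb E|S'-S|^2=2B(1)$. □

### B.2 Proof of the regret bound

We perturb the context by shrinking the policy's error and stretching the noise by reciprocal factors. The cross term between the two is unchanged, so a large error produces a large increase in $\log q^*$. Entropy limits that increase.

*Proof of Theorem 4.2.* Let $X=S+Z$, $A=a^*(X)$, and $G=A-S$, so that $r_\infty=\mathbb E|G|^2$. Set

$$\lambda=1+\eta,\qquad\kappa=1-\lambda^{-1},\qquad Y=S+\lambda Z+\kappa G .$$

**Step 1: the increase in log-density.** We have $X-A=Z-G$ and $Y-A=\lambda Z-G/\lambda$. Since $q^*(Y)\ge w_Af_A(Y)$ and $q^*(X)=w_Af_A(X)$,

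$$\log\frac{q^*(Y)}{q^*(X)}\ge\frac{|Z-G|^2-|\lambda Z-G/\lambda|^2}2=\Big(\kappa-\frac{\kappa^2}2\Big)|G|^2-\frac{\lambda^2-1}2|Z|^2. \tag{15}$$

**Step 2: the entropy constraint.** The rule $a^*$ is a subgradient of the convex function $\log q^*(x)+|x|^2/2$, and is therefore monotone. For fixed $s$, the map $T(z)=s+\lambda z+\kappa(a^*(s+z)-s)$ satisfies

$$(T(z)-T(z'))\cdot(z-z')\ge\lambda|z-z'|^2,$$

so it is injective. It is affine with Jacobian $\lambda^d$ on each of finitely many polyhedral cells. Writing $h$ for differential entropy, we obtain $h(Y\mid S)=h(Z)+d\log\lambda$. Gibbs' inequality then gives

$$\mathbb E\log q^*(Y)\le-h(Y)=-h(Z)-d\log\lambda-I(S;Y).$$

Theorem 4.1 gives

$$\mathbb E\log q^*(X)=-h(X)-D_{\rm KL}(\bar f\|q^*)\ge-h(Z)-J(1)-B(1).$$

Insert both bounds into the expectation of (15). Since $(\lambda^2-1)/2-\log\lambda\le\eta^2$,

$$\Big(\kappa-\frac{\kappa^2}2\Big)r_\infty\le B(1)+d\eta^2+J(1)-I(S;Y). \tag{16}$$

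**Step 3: the information retained by $Y$.** Every kernel $K(s\mid y)$ satisfies $I(S;Y)\ge\mathbb E\log[K(S\mid Y)/\rho_S]$. Choose $K(s\mid y)\propto\rho_s\exp(-\lambda^{-3}|y-s|^2/2)$ and put $D_s=s-S$. Then

$$I(S;Y)\ge-\mathbb E\log\sum_s\rho_s\exp\Big(\lambda^{-3}\big[(\lambda Z+\kappa G)\cdot D_s-\tfrac12|D_s|^2\big]\Big).$$

Let $t=\lambda^{-2}$. By $G\cdot D_s\le(|G|^2+|D_s|^2)/2$ and $1-\kappa=\lambda^{-1}$, each exponent is at most

$$tZ\cdot D_s-\tfrac12t^2|D_s|^2+\tfrac12\kappa\lambda^{-3}|G|^2 .$$

By definition, $J(t)=-\mathbb E\log\sum_s\rho_s\exp(tZ\cdot D_s-t^2|D_s|^2/2)$. Using $\lambda^{-3}\le1-\kappa$, we conclude that

$$I(S;Y)\ge J(t)-\tfrac12\kappa(1-\kappa)\,r_\infty. \tag{17}$$

**Step 4: conclusion.** Combine (13), (16), and (17), and note that $1-t^2=1-(1-\kappa)^4\le4\kappa$. This gives

$$\frac\kappa2\,r_\infty\le B(1)+d\eta^2+2\kappa B(\lambda^2).$$

Substituting $\kappa=\eta/(1+\eta)$ proves (8). The choice $\eta=\sqrt{B(1)/d}\in(0,1]$ proves (9). □

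## C THE MATCHING LOWER BOUND

We choose the decision rule first and then use Lemma 3.1 to find a prior for which RMFT learns it. The common scenarios form a small hypercube. The rare scenarios form a Gaussian code at the critical size of the random energy model (Derrida, 1981).

*Proof of Theorem 4.3.* Set

$$k=\lfloor b/2\rfloor,\quad n=d-k,\quad\tau=\tfrac1{10},\quad m=k\tau^2,\quad R=(nm/50)^{1/4},\quad N=\lfloor e^{R^2/2}\rfloor .$$

Then $n\ge d/2$, $m\le n/100$, and $m\le R^2\le n/2$. Below, $o(1)$ denotes a quantity tending to zero as $C\to\infty$, uniformly over admissible $d$ and $b$. In particular, $1/m=o(1)$ and $de^{-\delta m}=o(1)$ for each fixed $\delta>0$.

Write contexts as $(x,y)\in\mathbb R^k\times\mathbb R^n$. Let $\varphi$ be the standard Gaussian density on $\mathbb R^d$, and let $\Phi$ be the standard normal distribution function.

**Step 1: common scenarios.** Give each point $s=(\xi,0)$ with $\xi\in\{\pm\tau\}^k$ the weight $v_s=(2\Phi(\tau))^{-k}$. The maximum of $v_sf_s$ over these points is $\varphi e^{u_0}$, where

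$$u_0(x)=\tau\|x\|_1-k\big[\tau^2/2+\log(2\Phi(\tau))\big].$$

For a standard normal $g$, we have $\mathbb Ee^{\tau|g|}=2\Phi(\tau)e^{\tau^2/2}$. Hence $\int\varphi e^{u_0}=1$.

With $\mu=\sqrt{2/\pi}$, Taylor bounds give

$$\mathbb E|\tau+g|\le\mu(1+\tau^2/2),\qquad\log(2\Phi(\tau))\ge\mu\tau-\mu\tau^3/6-\mu^2\tau^2/2 .$$

Under any common scenario, it follows that

$$\mathbb E\,u_0\le m\Big(-\frac{1-\mu^2}2+\frac{2\mu\tau}3\Big)\le-\frac m8,\qquad\operatorname{Var}u_0\le m .$$

Also, $\log(f_s/\varphi)$ has law $N(m/2,m)$ under $f_s$. By Chebyshev's inequality, with $f_s$-probability $1-o(1)$,

$$u_0(x)\le-m/10\qquad\text{and}\qquad f_s\le e^m\varphi. \tag{18}$$

**Step 2: rare scenarios.** Draw $c_1,\dots,c_N$ independently from $N(0,\beta^2I_n)$, where $\beta^2=R^2/n$. Give the point $(0,c_i)$ the weight $v_i=\exp(|c_i|^2/2-R^2-m/20)$. The maximum of the weighted densities over these points is $\varphi e^{u_1}$, where

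$$u_1(y)=\max_ic_i\cdot y-R^2-m/20 .$$

Since $\beta^2\le1/2$, we have $(1-\beta^2)^{-n/2}\le\exp(R^2/2+R^4/(2n))$. Gaussian integration gives

$$\mathbb E\sum_iv_i(1+|c_i|^2)=\frac{Ne^{-R^2-m/20}}{(1-\beta^2)^{n/2}}\Big(1+\frac{R^2}{1-\beta^2}\Big)\le(1+d)\,e^{-m/25}.$$

By Markov's inequality, with probability $1-o(1)$,

$$\sum_iv_i(1+|c_i|^2)\le e^{-m/50}. \tag{19}$$

Now let $y\sim N(0,I_n)$ be independent of the code. This is its law under every common scenario. Given $y$, the variables $g_i=c_i\cdot y/(\beta|y|)$ are independent standard normals.

Put $L=R-m/(100R)\ge0$, so that $R^2-L^2\ge m/100$. The bound $1-\Phi(L)\ge e^{-L^2/2}/(\sqrt{2\pi}(1+L))$ yields

$$\mathbb P\big(\max_ig_i<L\big)\le\exp\Big(-\frac{e^{m/200}}{2\sqrt{2\pi}\,(1+R)}\Big)=o(1).$$

Since $\mathbb E(|y|-\sqrt n)^2\le2$, we also have $|y|\ge\sqrt n-m^{1/4}$ with probability $1-o(1)$. When this holds and $\max_ig_i\ge L$,

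$$\max_ic_i\cdot y\ge\Big(1-\frac{m^{1/4}}{\sqrt n}\Big)\Big(R^2-\frac m{100}\Big)\ge R^2-\frac m{100}-m^{3/4}.$$

Given $y$, the components of the $c_i$ orthogonal to $y$ are independent of all the $g_i$. For the maximizing index $i(y)$, that component therefore has squared norm distributed as $\beta^2\chi^2_{n-1}$. Consequently, with joint probability $1-o(1)$,

$$u_1(y)\ge-m/15\qquad\text{and}\qquad|c_{i(y)}|\ge R/2. \tag{20}$$

For large $C$, Markov's inequality lets us fix distinct points $c_i$ such that (19) holds and (20) has probability at least $0.99$ over $y$.

Let $\widetilde q=\varphi\,e^{\max\{u_0,u_1\}}$. For a common scenario $s$, let $E_s$ be the set of contexts satisfying (18) and (20). It has $f_s$-probability at least $0.97$. On $E_s$, the largest weighted density belongs to a rare point at distance at least $R/2$ from $s$, and

$$f_s\le e^{2m}\,\widetilde q. \tag{21}$$

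**Step 3: ensuring accessibility.** The *cell* of a point is the set where its weighted density is largest. Put $\varepsilon=e^{-2m}/(100(2^k+1))$. While some remaining point $s$ has a cell of $f_s$-probability below $\varepsilon$, delete it and recompute the cells. The procedure terminates, and the cells of remaining points only grow.

Let $\Omega$ be the union of the original cells of the deleted points. The total weight of all points is at most $2^k+1$, so

$$\int_\Omega\widetilde q\le\varepsilon\sum_sv_s\le e^{-2m}/100. \tag{22}$$

Decisions outside $\Omega$ are unchanged. By (21) and (22), $E_s\setminus\Omega$ has $f_s$-probability at least $0.96$ for each common scenario $s$.

**Step 4: the prior.** Let $\mathcal S$ be the surviving points and $\mathcal R$ the rare points among them. Let $p_s\ge\varepsilon$ be the $f_s$-probability of the final cell of $s$. Define

$$\rho_s=v_sp_s/V,\qquad V=\sum_{s\in\mathcal S}v_sp_s\ge\int_{\Omega^c}\widetilde q\ge0.99 .$$

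By the converse in Lemma 3.1, $p^*=p$, and the final cells are those of $a^*$. For large $C$ we have $\varepsilon>e^{1-b}$. Moreover, (19) gives

$$\rho(\mathcal R)\le2e^{-m/50},\qquad\mathbb E|S|^2\le m+2\le b .$$

With deployed probability at least $0.96\,(1-\rho(\mathcal R))\ge0.9$, the action lies in $\mathcal R$ and is at distance at least $R/2$ from $S$. Hence

$$r_\infty\ge\frac{0.9}{4}\sqrt{\frac{nm}{50}} .$$

Since $n\ge d/2$ and $m\ge b/400$, all the stated bounds hold with a universal $c>0$. □
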